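# THE PRICE OF ANONYMITY FOR SHAPLEY ATTRIBUTION IN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Secure aggregation hides each federated update in a sum, while the Shapley value requires the utility of every partial sum. We determine how much accuracy this conflict costs. Each of $n$ clients may evaluate models built from aggregates in which every other client stays hidden among at least $T$. For $L$-Lipschitz utilities and updates of norm at most $a$, the minimax error of a client's score is $\Theta(LaT/n)$ for all $3\le T\le n-1$. The upper bound assumes nothing about differentiability, interaction order, or dimension. It is attained by one nonadaptive stage of group aggregation. The lower bound allows adaptive choices, arbitrary linear aggregates, and any number of evaluations. Pooling the clients' reports is essential: a client that scores itself can achieve only $\Theta(La\sqrt{T/n})$. We also determine when Shapley is identified exactly. For $T=n^\alpha$, with $1/\alpha$ not an integer, the largest recoverable interaction order is $2\lfloor1/\alpha\rfloor$, and the optimal error for smooth utilities has order $2\lfloor1/\alpha\rfloor+1$ in the update size. The known cubic barrier therefore ends when $T$ is of order $\sqrt n$.

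## 1 INTRODUCTION

A federated learning (FL) consortium often makes its members two promises: their updates will stay hidden, and their contributions will be credited. Secure aggregation keeps the first promise by disclosing only a sum (Bonawitz et al., 2017). The usual way to keep the second is the Shapley value (Shapley, 1953), which is defined through models that secure aggregation conceals.

If only the full sum is disclosed, a client can evaluate its own update and the sum of all the others. Anonymous (2027) calls these measurements the *endpoint observation*. That paper shows that they identify Shapley for pairwise interactions, fail for triples, and give an optimal error that is cubic in the update size. Other protocols disclose sums over smaller groups, giving up some anonymity for finer scores (Ma et al., 2021; Xhemrishi et al., 2025). We know of no earlier result that determines the rate of this exchange.

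We therefore fix the privacy level and optimize over the measurement policy. *If every update must stay hidden among $T$ clients, how well can the Shapley value be known?*

Under this constraint a client can see about $K=n/T$ aggregates. They act like $K$ samples of the other updates, and the client can estimate its own score only to relative accuracy $1/\sqrt K$. However, the same aggregates let it form many coalitions, whose utilities say a little about everyone else. Pooling these reports improves the accuracy to $1/K$. Nothing further is possible, because a $1/K$ share of the Shapley weight lies on coalitions too small for anyone to see.

**Our contribution.** We determine the optimal trade-off between anonymity and Shapley accuracy, up to constant factors. Specifically:

- We prove that the minimax error is $\Theta(LaT/n)$ over the whole range $3\le T\le n-1$ (Thm. 2). The protocol gives each client at most $K$ group sums and asks it for at most $K^2$ evaluations (Thm. 4).
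- We prove that the optimal error of self-evaluation is $\Theta(La\sqrt{T/n})$, even with unlimited computation on the aggregates (Thm. 6).
- We determine which interaction orders can be recovered exactly, and the optimal error order for small updates (Cor. 9). Cubic error is unavoidable for $T\ge\sqrt n+1$, and fifth-order error is attainable for $T\le\sqrt n/272$.

## 2 RELATED WORK

**Contribution scoring under secure aggregation.** Jaramillo Velez et al. (2026) build scores from the endpoint observation, whose limits Anonymous (2027) establishes. That observation belongs to the case $K=1$ of our model. GroupSV computes the Shapley values of securely aggregated groups and divides each equally among the members (Ma et al., 2021). FedGT tests overlapping groups (Xhemrishi et al., 2023), and Xhemrishi et al. (2025) combine such tests with scoring. Zheng et al. (2023) evaluate models under encryption, which lies outside our model.

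**Sampling estimators.** Our protocol borrows the formula for Shapley differences (Jia et al., 2019), stratification by coalition size (Maleki et al., 2013), and the use of a fitted game as a control variate (Witter et al., 2025). Those methods can request arbitrary coalitions. Here all of a client's coalitions are unions of the same few groups, so they are dependent. We control this dependence through the spectral theory of random subsets (Filmus, 2016; Brouwer et al., 2018) and a localization argument in the style of Garland (1973).

**Interaction order.** Hu & Wang (2023) recover Shapley for games of bounded order from very small and very large coalitions. Uribarri & Matakos (2026) find, to leading order, how many evaluations this task needs, using polynomials that vanish on the evaluated coalitions. We use both ideas. In our setting those coalitions are forbidden, and the number of evaluations is unlimited.

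## 3 PRELIMINARIES AND PROBLEM SETUP

**Federated round and contribution game.** Let $N=\{1,\dots,n\}$ with $n\ge4$. A round consists of a checkpoint $\theta\in\mathbb R^d$, a utility $F$, and weighted updates $z_1,\dots,z_n$. For $x\in\mathbb R^n$ and $S\subseteq N$, write

$$z(x)=\sum_jx_jz_j,\qquad g(x)=F(\theta+z(x))-F(\theta),\qquad v(S)=g(\mathbf 1_S),\qquad V=v(N).$$

The checkpoint, the utility, and the aggregate $z(\mathbf 1)$ are public. A round is *$(L,a)$-bounded* if $F$ is $L$-Lipschitz and $\|z_j\|\le a$ for all $j$. Norms are Euclidean unless marked otherwise. A game is *$k$-additive* if it is a multilinear polynomial of degree at most $k$ in $\mathbf 1_S$. It is *positive* if all coefficients of that polynomial are nonnegative.

**Shapley attribution.** For a set function $f$ on a ground set $X$, let $\mathbb E_s$ denote the average over subsets of size $s$, and put

$$I_X(f)=\frac1{|X|+1}\sum_{s=0}^{|X|}\mathbb E_sf(S).$$

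Let $\Delta_iv(S)=v(S\cup i)-v(S)$ and $\Delta_{ij}v(S)=v(S\cup i)-v(S\cup j)$. The Shapley value is $\phi_i(v)=I_{N\setminus i}(\Delta_iv)$. In an $(L,a)$-bounded round, $|\Delta_iv|\le La$. Collecting terms by size gives

$$\phi_i(v)=\frac{v(N)-v(\varnothing)}n+\sum_{s=1}^{n-1}\frac n{s(n-s)}\,\mathbb E_s\Big[v(S)\Big(\mathbf 1_{i\in S}-\frac sn\Big)\Big],\tag{1}$$

and subtraction gives

$$\phi_i(v)-\phi_j(v)=I_{N\setminus\{i,j\}}(\Delta_{ij}v).\tag{2}$$

We identify a vector $b\in\mathbb R^n$ with the game $b(S)=\sum_{j\in S}b_j$. If $b(N)=0$, then

$$\mathbb E_s\,b(S)^2=\frac{s(n-s)}{n(n-1)}\|b\|^2.\tag{3}$$

**Anonymous views.** A client can combine the aggregates it receives. Its *view* is thus a subspace $W_i\subseteq\mathbb R^n$ containing $e_i$ and $\mathbf 1$, and it knows $z(x)$ for every $x\in W_i$. Fix an integer $1\le T\le n-1$.

**Definition 1.** The view $W_i$ is *$T$-anonymous* if every $x\in W_i$ satisfies

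$$x_j^2\le\frac1T\sum_{k\ne i}x_k^2\qquad\text{for all }j\ne i.\tag{4}$$

A *$T$-anonymous policy* makes finitely many requests $(i,x)$, each answered by client $i$ with $g(x)$, and then outputs $\widehat\phi$. Requests may depend on public information, randomness, and earlier answers. On every run, the span of $e_i$, $\mathbf 1$, and the vectors sent to client $i$ must be $T$-anonymous.

The main example is a client that receives the group sums of a partition of the other clients into groups of size at least $T$.

In general, let $\Pi$ be the orthogonal projector onto $\{x\in W_i:x_i=0\}$. Condition (4) says that $\Pi_{jj}\le1/T$. Equivalently, the view explains at most a $1/T$ share of the variance of any other update when the updates are independent standard Gaussians. Taking the trace of $\Pi$ gives

$$\dim W_i\le K+1,\qquad K=\lfloor(n-1)/T\rfloor.\tag{5}$$

Clients report honestly and, except in Prop. 5, do not collude.

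## 4 HOW ACCURATELY ANONYMOUS AGGREGATES DETERMINE SHAPLEY

Define the minimax error

$$\mathcal R(n,T)=\inf_{\text{policies}}\ \sup_{\text{rounds}}\ \max_i\ \big(\mathbb E(\widehat\phi_i-\phi_i)^2\big)^{1/2},$$

over $T$-anonymous policies and $(L,a)$-bounded rounds of any dimension.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $3\le T\le n-1$,*

$$\frac1{102}\,La\,\frac Tn\ \le\ \mathcal R(n,T)\ \le\ C\,La\,\frac Tn.$$

We give the lower bound in Sec. 4.1 and the protocol in Sec. 4.2. Sec. 4.3 shows that the clients' reports must be pooled.

### 4.1 WHY SMALL COALITIONS HIDE PART OF SHAPLEY

A utility can vanish on every anonymous view and still reward small coalitions.

**Proposition 3.** *Let $3\le T\le n-1$. There are two $(1,\sqrt2)$-bounded rounds in $\mathbb R^{n+1}$ with the same checkpoint, utility, and aggregate, in both of which $g$ vanishes on every $T$-anonymous view. Their Shapley vectors are $\phi$ and $-\phi$, with $\|\phi\|_1\ge T/72$.*

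The proof is in App. A. Every policy has the same output distribution in the two rounds, so its expected $\ell_1$ error is at least $T/72$ in one of them. Dividing by $n$ and rescaling proves the lower bound of Thm. 2, since $72\sqrt2<102$.

FedGT uses a weaker privacy condition, which asks only that each visible combination involve at least $T$ updates. The bound also holds under that condition for policies that evaluate coalitions. A coalition with no members other than $i$, or with at least $T$ of them, satisfies (4), and this is all the proof uses.

### 4.2 TWIN GROUPS ATTAIN THE BOUND

Each client compares pairs of equally large *twin* groups against many backgrounds. A comparison measures the difference between the twins' total Shapley values.

Put $\tau=T+1$, $w=5\tau$, and $M=\lfloor n/w\rfloor-1$. If $M<8$, give everyone the score $V/n$. Otherwise, perform the first three steps below independently for each evaluating client $e$.

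**Groups.** Divide $n$ abstract positions into $M$ *cells* of size $w$ and one remainder group. For each cell $\ell$, draw an independent offset $J_\ell$ uniformly from $\{0,\dots,w-1\}$. Write $J_\ell=m_\ell\tau+u_\ell$ with $0\le u_\ell<\tau$. The first $2\tau$ positions of the cell form twins $P_\ell,Q_\ell$ of size $\tau$. The next $\tau+u_\ell$ form a group $R_\ell$, and the rest form a fourth group.

Assign clients to positions by a uniform bijection $\pi$. By secure aggregation, client $e$ receives the sum of each group, omitting its own update. Each sum contains at least $T$ updates.

**Backgrounds.** For each $1\le k\le M$ and $1\le\ell\le M-4$, draw an independent uniform ordering of the cells, and delete cells $k$ and $\ell$ from it. Let $A_{k\ell}$ consist of $R_\ell$, the first $\ell$ remaining cells, and the first $m_\ell$ of the four twin groups in the next two cells. This set avoids $P_k\cup Q_k$ and has size $\ell w+\tau+J_\ell$. The offsets make the sizes cover almost all of $\{0,\dots,n\}$ evenly.

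**Reports.** For each $k$, client $e$ reports

$$D_k(v)=\frac1{M-4}\sum_{\ell=1}^{M-4}\Big[v\big(\pi(A_{k\ell}\cup P_k)\big)-v\big(\pi(A_{k\ell}\cup Q_k)\big)\Big].$$

These numbers define a vector with coordinate sum zero,

$$Y^e(v)=\frac{n-1}{2M\tau}\sum_{k=1}^MD_k(v)\big(\mathbf 1_{\pi(P_k)}-\mathbf 1_{\pi(Q_k)}\big).$$

**Scores.** Choose disjoint sets $\mathcal E_1,\mathcal E_2$ of at least $n/3$ evaluators each. Starting from $b^0=0$, the scorer computes

$$b^t=b^{t-1}+\frac1{|\mathcal E_t|}\sum_{e\in\mathcal E_t}Y^e(v-b^{t-1})\quad(t=1,2),\qquad\widehat\phi=\frac Vn\mathbf 1+b^2.\tag{6}$$

The second pass needs no new requests, because $Y^e(v-b)=Y^e(v)-Y^e(b)$ and the scorer can compute $Y^e(b)$ itself.

**Theorem 4.** *This policy is nonadaptive and $T$-anonymous on every run. Each client receives at most $K$ group sums and evaluates at most $K^2$ coalitions. The scores sum to $V$. For every game whose marginal contributions are at most $\Lambda$ in absolute value,*

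$$\mathbb E(\widehat\phi_i-\phi_i)^2\le(C\Lambda T/n)^2\qquad\text{for every }i,$$

*where $C$ is an absolute constant.*

App. B gives the proof, and $\Lambda=La$ completes Thm. 2. The main step shows that, after the additive part is removed, a report has variance $O(\Lambda^2\tau/M)$. Each client appears in order $n$ reports, and $\tau/(Mn)$ has order $(T/n)^2$.

Error $\delta\Lambda$ thus costs $O(n/\delta^2)$ evaluations in total, the same order as ordinary permutation sampling with no privacy. The scores are linear in the reports with public coefficients, so one further secure aggregation can deliver them without exposing any report. Computing coordinate $i$ with batches that omit $i$ makes each score independent of its owner's report. That variant has the same error bound, though its scores need not sum to $V$.

Anonymity also survives limited collusion.

**Proposition 5.** *Let $c\ge1$ be an integer. With probability at least $1-n^3e^{-T/(72c^2)}$, for every set $G$ of $c$ clients and every $x\in\sum_{e\in G}W_e$,*

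$$x_j^2\le\frac{6c}T\sum_{k\notin G}x_k^2\qquad\text{for all }j\notin G.$$

The proof is in App. B.4.

### 4.3 WHY THE REPORTS MUST BE POOLED

In a *self-evaluation rule*, client $i$ chooses a $T$-anonymous view, possibly adaptively. It then computes its score by any randomized function of the vectors it received and the public information.

**Theorem 6.** *There is an absolute constant $T_0$ such that, for $T_0\le T\le n-1$, the minimax error of self-evaluation rules over $(L,a)$-bounded rounds is $\Theta(La\sqrt{T/n})$. The lower bound holds for one analytic utility on $\mathbb R^2$.*

The proof is in App. C. Relative accuracy $\delta$ therefore permits anonymity of order $\delta n$ with pooling, and only $\delta^2n$ without it.

## 5 IDENTIFYING SHAPLEY BEYOND PAIRWISE INTERACTIONS

We now consider games of bounded interaction order, and smooth rounds in which every update is multiplied by $\varepsilon\to0$.

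### 5.1 PADDING RECOVERS HIGHER ORDERS

Under bounded order, the worth of a hidden coalition can be extrapolated from padded versions of it. Different clients evaluate the different versions, so none of them can subtract the padding.

**Theorem 7.** *Let $r\ge1$ and $n\ge2\big(32r(r+1)T\big)^r$. A deterministic, nonadaptive $T$-anonymous policy that evaluates only coalitions recovers Shapley exactly on all $2r$-additive games. If $F$ is $C^{2r+1}$ near $\theta$, its error at update scale $\varepsilon$ is $O(\varepsilon^{2r+1})$.*

The proof is in App. D.1.

### 5.2 OPTIMALITY OF THE ORDER

The threshold $T^r\asymp n$ is necessary, even for beneficial interactions and a public utility.

**Theorem 8.** *Let $r\ge2$, and suppose that*

$$n\left[\binom{K+r-2}r+\binom{K+r-3}{r-1}\right]<\binom nr-\binom n{r-1}.\tag{7}$$

*There are a polynomial utility of degree $2r-1$, a bounded family of update profiles with a common aggregate, and a constant $c=c(n,r)>0$ with the following properties. At every scale $0<\varepsilon\le1$, the profiles induce positive $(2r-1)$-additive games. For every $T$-anonymous policy, some profile has*

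$$\Pr\big(\|\widehat\phi-\phi\|_\infty\ge c\,\varepsilon^{2r-1}\big)\ge\tfrac12.$$

The proof is in App. D.2. For $r=2$, condition (7) reads $K(K+1)<n-1$. At $K=1$ this is $n\ge4$, the threshold found by Anonymous (2027). The condition also holds whenever $T\ge\sqrt n+1$, so about $\sqrt n$ aggregates per client are needed to improve the cubic order.

**Corollary 9.** *Fix $\alpha\in(0,1)$ with $1/\alpha\notin\mathbb Z$. Put $T=\lceil n^\alpha\rceil$ and $r=\lfloor1/\alpha\rfloor$. For all large $n$, a $T$-anonymous policy can identify Shapley on the $k$-additive games if and only if $k\le2r$. The optimal worst-case error for smooth utilities has order $\varepsilon^{2r+1}$.*

Indeed, $T^r=o(n)$, so Thm. 7 applies. Also $nK^{r+1}=o(n^{r+1})$, so (7) holds with $r+1$ in place of $r$.

## 6 CONCLUSION

Hiding each update among $T$ of $n$ clients costs a relative Shapley error of order $T/n$, and pooled comparisons of random groups attain this rate. For smooth utilities and small updates, the optimal error order rises by two each time $T$ falls below another root of $n$.

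**Limitations.** The constants are not optimized, and the protocol of Sec. 4.2 is nontrivial only for $n\ge45(T+1)$. Each update enters $n-1$ additional aggregations. Anonymity restricts the aggregates a client sees; it is not differential privacy and does not limit what the final scores reveal. Prop. 3 and Thm. 8 are worst-case statements about utility reports, and they do not apply to general secure computation.

## A A UTILITY THAT VANISHES ON ANONYMOUS VIEWS

*Proof of Proposition 3.* Let $\mathcal C$ be the set of $x\in\mathbb R^n$ that satisfy (4) for at least one $i$. It contains every $T$-anonymous view. Let $\delta(x)$ be the distance from $x$ to $\mathcal C$. Choose $\sigma\in\{-1,0,1\}^n$ with coordinate sum zero and at most one zero entry. On $\mathbb R\times\mathbb R^n$, set

$$\theta=0,\qquad F(y,x)=\max\{-\delta(x),\min\{y,\delta(x)\}\},\qquad z_j^\pm=(\pm\sigma_j,e_j).$$

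Maxima and minima preserve Lipschitz constants, so $F$ is 1-Lipschitz. Both profiles have aggregate $(0,\mathbf 1)$, and $g$ vanishes on $\mathcal C$ under both. Since $F$ is odd in $y$, they induce games $v$ and $-v$.

We first show that small coalitions are far from $\mathcal C$. Let $|S|=s$ with $2\le s\le\lceil T/2\rceil$, and let $x$ satisfy (4) for $i$. Put $m=|S\setminus i|$ and $u^2=\sum_{k\ne i}x_k^2$, with $u\ge0$. Then

$$\|\mathbf 1_S-x\|^2\ge m-\frac{2mu}{\sqrt T}+u^2\ge m\Big(1-\frac mT\Big).$$

For $m=s-1$, the two factors are at least $s/2$ and $1/2$. For $m=s$, the second is at least $(T-1)/(2T)\ge1/3$. Hence $\delta(\mathbf 1_S)\ge d_s:=\sqrt s/2$.

Let $X=\sigma(S)$ for a uniform $S$ of size $s$. Since $s\le n/2$, Equation (3) gives $s/2\le\mathbb EX^2\le s$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Thm. 4). Thus $\mathbb EX^4\le3s^2$, and so $\mathbb E|X|^3\le\sqrt3s^{3/2}$. By Cauchy–Schwarz,

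$$\mathbb E_s[v(S)\sigma(S)]\ge\mathbb E\big[|X|\min\{|X|,d_s\}\big]\ge\frac{(\mathbb EX^2)^2}{\mathbb E[X^2\max\{1,|X|/d_s\}]}\ge\frac{s^2/4}{(1+2\sqrt3)s}\ge\frac s{18}.$$

For all other coalitions, $v(S)\sigma(S)\ge0$. Equation (1) now gives

$$\|\phi(v)\|_1\ge\langle\sigma,\phi(v)\rangle=\sum_{s=1}^{n-1}\frac{n\,\mathbb E_s[v(S)\sigma(S)]}{s(n-s)}\ge\frac{\lceil T/2\rceil-1}{18}\ge\frac T{72}.\qquad\square$$

## B ACCURACY OF THE TWIN-GROUP PROTOCOL

We bound the dependence between two backgrounds, then the error of an average over backgrounds, and then the error of one client's report. Throughout, $O(\cdot)$ and $\lesssim$ hide absolute constants.

### B.1 TWO OVERLAPPING SAMPLES

**Lemma 10.** *Let $\pi$ be a uniform bijection between two sets of size $m$. Let $A,B$ be nonempty proper subsets of its domain, of sizes $s,t$. Put $\tilde s=\min\{s,m-s\}$, define $\tilde t$ likewise, and let*

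$$\rho=\frac{m|A\cap B|-st}{\sqrt{s(m-s)t(m-t)}}.$$

*For every set function with $|f|\le1$, there is $\beta\in[-1,1]$, depending on $f,s,t$ but not on $|A\cap B|$, such that*

$$\big|\operatorname{Cov}\big(f(\pi A),f(\pi B)\big)-\beta\rho\big|\le256\Big(\rho^2+\frac1{\sqrt{\tilde s\tilde t}}\Big).$$

*Proof.* Let $x=\mathbf 1_{\pi A}$ and $y=\mathbf 1_{\pi B}$. Norms of functions are $L^2$ norms. Decompose any function $h$ of $x$ orthogonally as $h_0+h_1+h_2+h_{>2}$, where $h_0+\dots+h_d$ is its projection onto the polynomials of degree at most $d$. Do the same for functions $h'$ of $y$.

The conditional mean $\mathbb E[\prod_{j\in R}x_j\mid y]$ depends only on $\sum_{j\in R}y_j$, so it has degree at most $|R|$. The same holds with $x$ and $y$ exchanged. Components of different degrees are therefore uncorrelated.

*Degree one.* Write $h_1=\langle\alpha,x\rangle$ and $h_1'=\langle\alpha',y\rangle$, where $\alpha$ and $\alpha'$ have coordinate sum zero. Exchangeability gives

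$$\mathbb E[h_1h_1']=\frac{m|A\cap B|-st}{m(m-1)}\langle\alpha,\alpha'\rangle=\rho\,\|h_1\|\|h_1'\|\cos(\alpha,\alpha'),$$

where the norms are computed from the case $A=B$. This is the term $\beta\rho$.

Let $\lambda$ be the least constant with $|\mathbb E[hh']|\le\lambda\|h\|\|h'\|$ for all $h,h'$ orthogonal to the affine functions. It remains to bound $\lambda$. If $\tilde s\le1$ or $\tilde t\le1$, every function on one side is affine, and $\lambda=0$. Assume otherwise.

*Degree two.* The degree-two components are the functions $\sum_{\{j,k\}}\alpha_{jk}x_jx_k$ with $\sum_{k\ne j}\alpha_{jk}=0$ for every $j$. Indeed, these functions are orthogonal to affine functions by exchangeability. The complementary arrays, $\alpha_{jk}=u_j+u_k$, give linear functions because $\sum_jx_j$ is fixed.

The moment $\mathbb E[x_jx_ky_{j'}y_{k'}]$ depends only on $|\{j,k\}\cap\{j',k'\}|$. It is thus an affine function of this number plus a multiple of the indicator that the pairs coincide. Zero row sums cancel the affine part, so $\mathbb E[h_2h_2']$ is a fixed multiple of $\langle\alpha,\alpha'\rangle$.

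Let $m_{11},m_{10},m_{01},m_{00}$ count the positions in $A\cap B$, in $A\setminus B$, in $B\setminus A$, and in neither set. Write $(u)_2=u(u-1)$. Evaluate the multiple on $(x_1-x_2)(x_3-x_4)$ and normalize by the case $A=B$. This gives $|\mathbb E[h_2h_2']|\le|\kappa|\|h_2\|\|h_2'\|$, where

$$\kappa=\frac{(m_{11})_2(m_{00})_2-2m_{11}m_{00}m_{10}m_{01}+(m_{10})_2(m_{01})_2}{\sqrt{(s)_2(m-s)_2(t)_2(m-t)_2}}.$$

Put $\Gamma=m_{11}m_{00}-m_{10}m_{01}=m|A\cap B|-st$. The numerator equals

$$\Gamma^2-m_{11}m_{00}(m_{11}+m_{00}-1)-m_{10}m_{01}(m_{10}+m_{01}-1).$$

The total subtracted from $\Gamma^2$ lies in $[0,s(m-s)m]$. The denominator is at least $s(m-s)t(m-t)/4$. Therefore

$$|\kappa|\le4\max\Big\{\rho^2,\frac m{t(m-t)}\Big\}.\tag{8}$$

*Higher degrees.* Fix a position $p\in A$, and let $\lambda^-$ be the value of $\lambda$ after $p$ is deleted from the domain, from $A$, and from $B$. Condition on $\pi(p)=j$. This reweights the law of $x$ by $x_j$, and the law of $y$ by $y_j$ or $1-y_j$. These factors have degree one, so $h_{>2}$ and $h'_{>2}$ remain orthogonal to affine functions under the conditioning.

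Averaging over $j$ with Cauchy–Schwarz gives $|\mathbb E[h_{>2}h'_{>2}]|\le\lambda^-\|h_{>2}\|\|h'_{>2}\|$. Consequently,

$$\lambda\le\max\{|\kappa|,\lambda^-\}.\tag{9}$$

*Choosing the deletions.* Complementing or exchanging $A$ and $B$ preserves $\lambda$ and $\rho^2$, so assume $s\le t\le m/2$. Since $\lambda\le1$, also assume $|\rho|\le1/2$. With $\mu=m_{01}/(m-s)$, we have

$$\Gamma=(m-s)(m_{11}-s\mu)=(m-s)(t-m\mu).$$

Hence $|t-m\mu|=|\rho|\sqrt{st(m-t)/(m-s)}\le t/2$. It follows that $m_{01}\ge t/4$ and $m_{00}\ge m/8$. Deleting positions of $A$ changes neither of these two counts.

Delete them one at a time so that, when $s'$ remain, exactly $\lfloor s'm_{11}/s\rfloor$ of those lie in $B$. This is possible because that number falls by zero or one at each step. Using primes for the current quantities,

$$|\Gamma'|\le\frac{s'}s|\Gamma|+(m-s),\qquad m'-s'=m-s,\qquad t'(m'-t')\ge\frac{tm}{32}.$$

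Thus $\rho'^2\le64(\rho^2+1/t)$ and $m'/(t'(m'-t'))\le32/t$. By (8), $|\kappa'|\le256(\rho^2+1/t)$ at every step. Iterate (9) until the remaining $\lambda$ is zero, which happens by $s'=1$. Finally, $1/t\le1/\sqrt{st}$. $\square$

### B.2 AVERAGES OVER BACKGROUNDS

**Lemma 11.** *Fix a cell $k$ and condition on the occupants of at most three positions in $P_k\cup Q_k$. Call these positions pinned, and let $X$ be the set of clients that do not occupy them. Let $G\subseteq P_k\cup Q_k$ be a fixed set of unpinned positions. For any $f:2^X\to[-2,2]$, the average*

$$H=\frac1{M-4}\sum_{\ell=1}^{M-4}f\big(\pi(A_{k\ell}\cup G)\big)$$

*satisfies $|\mathbb EH-I_X(f)|\lesssim1/M$ and $\operatorname{Var}H\lesssim1/M$.*

*Proof.* Rescale so that $|f|\le1$. Put $m=|X|$, $B_\ell=A_{k\ell}\cup G$, and $s_\ell=|B_\ell|=\ell w+\tau+|G|+J_\ell$. Call the offsets and cell orderings the *layout*. Then

$$\mathbb E[H\mid\text{layout}]=\frac1{M-4}\sum_\ell\mathbb E_{s_\ell}f.$$

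The summands are bounded and independent, so this quantity has variance $O(1/M)$. Its mean is the uniform average of $\mathbb E_sf$ over $(M-4)w$ of the $m+1\le(M+2)w$ possible sizes. This proves the bias bound.

It remains to bound $\mathbb E\operatorname{Var}(H\mid\text{layout})$. Fix $\ell\ne\ell'$ and condition on the offsets $J$. The set $B_\ell$ differs in at most $6w$ positions from the first $\ell$ cells of its original ordering. The orderings are independent, so

$$|B_\ell\cap B_{\ell'}|=w\,\xi+O(w),\qquad\frac{s_\ell s_{\ell'}}m=\frac{w\ell\ell'}M+O(w),$$

where $\xi$ is hypergeometric with mean $\ell\ell'/M$. Its variance is at most $\bar\ell\bar\ell'/(M-1)$, where $\bar\ell=\min\{\ell,M-\ell\}$.

The set $B_\ell$ contains $\ell$ whole cells. It misses the remainder group and at least $M-\ell-4$ cells other than cell $k$. Therefore $\min\{s_\ell,m-s_\ell\}\ge w\bar\ell/4$. For the parameter $\rho$ of Lemma 10, these estimates give

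$$|\mathbb E[\rho\mid J]|\lesssim\frac1{\sqrt{\bar\ell\bar\ell'}},\qquad\mathbb E[\rho^2\mid J]\lesssim\frac1M+\frac1{\bar\ell\bar\ell'}\lesssim\frac1{\sqrt{\bar\ell\bar\ell'}}.$$

The coefficient $\beta$ is determined by $J$. Lemma 10 thus bounds the expected conditional covariance of the two terms by $O((\bar\ell\bar\ell')^{-1/2})$. Adding the diagonal terms,

$$\mathbb E\operatorname{Var}(H\mid\text{layout})\lesssim\frac1{M^2}\Big[M+\Big(\sum_\ell\bar\ell^{-1/2}\Big)^2\Big]\lesssim\frac1M.\qquad\square$$

A typical $|\rho|$ has order $M^{-1/2}$. The bound $1/M$ holds because the term linear in $\rho$ nearly cancels on average.

### B.3 ONE REPORT AND THE POOLED SCORE

**Lemma 12.** *Suppose $|\Delta_jv|\le1$ for all $j$. Fix $b$ with $b(N)=0$, and put $\delta=\phi(v)-\frac Vn\mathbf 1-b$. For each evaluator $e$ and each $i$,*

$$|\mathbb EY_i^e(v-b)-\delta_i|\lesssim\frac1M,\qquad\mathbb EY_i^e(v-b)^2\lesssim\delta_i^2+\frac\tau n\|\delta\|^2+\frac\tau M.$$

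*Proof.* Fix $k$ and any enumerations $P_k=\{p_1,\dots,p_\tau\}$ and $Q_k=\{p'_1,\dots,p'_\tau\}$. Let $Z=D_k(v-b)$, and let $\mathbb E^*$ denote expectation given $\pi(p_1)=i$.

Exchanging the occupants of $p_h$ and $p'_h$ for all $h$ reverses the sign of $Z$. Client $i$ lies in some twin group with probability $2M\tau/n$, and the factor $(n-1)/(2M\tau)$ is bounded. It therefore suffices to prove

$$\mathbb E^*Z=\frac n{n-1}\delta_i+O(1/M),\qquad\mathbb E^*Z^2\lesssim\delta_i^2+\frac\tau n\|\delta\|^2+\frac\tau M.\tag{10}$$

Let $Z^{(h)}$ be the value of $Z$ after exchanging only pair $h$, and put $Z_h=(Z-Z^{(h)})/2$. Given everything except the orientation of the $\tau$ pairs, $Z$ is an odd function of $\tau$ independent signs. It has mean zero, so the Poincaré inequality on the cube gives $\mathbb EZ^2\le\sum_h\mathbb EZ_h^2$.

The functions $Z^2$ and $Z_h^2$ are even, so fixing the first sign does not change their means. Oddness also gives $\mathbb E^*Z^{(1)}=-\mathbb E^*Z$. Hence

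$$\mathbb E^*Z=\mathbb E^*Z_1,\qquad\mathbb E^*Z^2\le\sum_{h=1}^\tau\mathbb E^*Z_h^2.\tag{11}$$

Write $j=\pi(p_h)$ and $j'=\pi(p_h')$. By the definition of $D_k$,

$$Z_h=\tfrac12(H_h+H_h')-(b_j-b_{j'}),$$

where $H_h$ is the average over $\ell$ of $\Delta_{jj'}v\big(\pi(A_{k\ell}\cup(P_k\setminus p_h))\big)$, and $H'_h$ is the same average with $Q_k\setminus p'_h$.

*The pair containing $i$.* For $h=1$, pin $p_1$ and $p'_1$. By Lemma 11 and (2), $Z_1$ has conditional mean $\delta_i-\delta_{j'}+O(1/M)$ and conditional variance $O(1/M)$. The client $j'$ is uniform on $N\setminus i$, and $\delta(N)=0$. This proves the first part of (10), and also

$$\mathbb E^*Z_1^2\lesssim\delta_i^2+\|\delta\|^2/n+1/M.$$

*The other pairs.* For $h\ge2$, pin $p_1$, $p_h$, and $p'_h$. Client $i$ belongs to every coalition in $H_h$ and to none in $H'_h$. Define $v^+(S)=v(S\cup i)$ and $v^-(S)=v(S\setminus i)$. Client $i$ is null in both games, so deleting it leaves the other Shapley values unchanged.

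Apply Lemma 11 to $\Delta_{jj'}v^+$ with $G=P_k\setminus\{p_1,p_h\}$, and to $\Delta_{jj'}v^-$ with $G=Q_k\setminus p_h'$. Equation (2) on $N\setminus i$ gives

$$\mathbb E^*[Z_h^2\mid j,j']\lesssim(\delta_j-\delta_{j'})^2+(\eta_j-\eta_{j'})^2+1/M.$$

Here $\eta$ is the Shapley vector of $u=\frac12(v^++v^-)-v$, centered to have coordinate sum zero.

We have $|u|\le1/2$. For any unit vector $\alpha$ with $\alpha(N)=0$, Equations (1) and (3) give

$$\langle\alpha,\eta\rangle\lesssim\sum_{s=1}^{n-1}\frac1{\sqrt{s(n-s)}}\lesssim1.$$

Thus $\|\eta\|\lesssim1$. Averaging over $j$ and $j'$ yields $\mathbb E^*Z_h^2\lesssim\|\delta\|^2/n+1/M$. Substitution in (11) proves (10). $\square$

*Proof of Theorem 4.* Rescale to $\Lambda=1$. If $M<8$, then $n<90T$ and the error is at most $2$, which suffices.

Otherwise, each client receives sums over disjoint groups of at least $T$ other clients. There are $4M+1\le K$ groups and $2M(M-4)\le K^2$ evaluations. Every $Y^e$ has coordinate sum zero, so the scores sum to $V$.

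Let $\delta^t=\phi-\frac Vn\mathbf 1-b^t$ and $E_t=\max_i\mathbb E(\delta_i^t)^2$. The random choices for the evaluators in $\mathcal E_t$ are independent of one another and of $b^{t-1}$. Apply Lemma 12 conditionally on $b^{t-1}$, and add squared bias to variance:

$$E_t\lesssim\frac1{M^2}+\frac1n\Big(\tau E_{t-1}+\frac\tau M\Big)\lesssim\frac1{M^2}+\frac{E_{t-1}}M.$$

Since $E_0\le4$, we obtain $E_1\lesssim1/M$ and $E_2\lesssim1/M^2\lesssim(T/n)^2$. $\square$

### B.4 COLLUDING CLIENTS

We use the following inequality (Mackey et al., 2014, Cor. 10.3). Let $(A_{pq})_{p,q\le n}$ be Hermitian $D\times D$ matrices with sum zero and operator norms at most $R$. Put $\sigma^2=\frac1n\|\sum_{p,q}A_{pq}^2\|_{\rm op}$. For a uniform permutation $\pi$ and $t\ge0$,

$$\Pr\Big(\lambda_{\max}\Big(\sum_pA_{p\pi(p)}\Big)\ge t\Big)\le D\exp\Big(\frac{-t^2}{12\sigma^2+4\sqrt2Rt}\Big).$$

*Proof of Proposition 5.* We may assume $T\ge6c^2$, since otherwise the probability bound is negative. Let $W_e^0$ consist of the vectors that are constant on each of $e$'s groups and have coordinate sum zero. If $M<8$, take $W_e^0=\{0\}$.

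Fix two evaluators and their layouts. Let $u_p$ and $u'_q$ be the rows, indexed by position, of orthonormal bases of their two spaces. Then $\sum_pu_p=0$, $\sum_pu_pu_p^\top=I$, and $\|u_p\|^2\le1/\tau$. The same holds for $u'$.

Apply the inequality to the Hermitian dilations of $u_pu_q'^\top$. Here $R,\sigma^2\le1/\tau$ and $D\le n$, and we take $t=1/(2c)$. A union bound over pairs of evaluators shows that, with the stated probability,

$$|\langle x,x'\rangle|\le\frac{\|x\|\|x'\|}{2c}\qquad\text{for all }e\ne e',\ x\in W_e^0,\ x'\in W_{e'}^0.$$

Outside $G$, every vector of the joint view agrees with some $x=\alpha\mathbf 1+\sum_{e\in G}x^e$, where $x^e\in W_e^0$. On the event above,

$$\|x\|^2\ge n\alpha^2+\tfrac12\sum_e\|x^e\|^2,\qquad|x_j|\le|\alpha|+\tau^{-1/2}\sum_e\|x^e\|.$$

Cauchy–Schwarz gives $x_j^2\le(3c/\tau)\|x\|^2$ for every $j$. The coordinates in $G$ therefore carry at most half of $\|x\|^2$, and the claim follows. $\square$

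## C THE ERROR OF SELF-EVALUATION

*Proof of Theorem 6.* Rescale to $L=a=1$.

For the upper bound, client $i$ uses the groups of Sec. 4.2, with itself pinned at a position of $P_1$. Lemma 11 with $f=\Delta_iv$ and $G=\varnothing$ gives mean squared error $O(1/M)=O(T/n)$. If $M<8$, it outputs zero.

For the lower bound, we make the score depend on the variance of the other updates. Put $m=n-1$, $\theta=0$, and

$$F(x,y)=\sin x\cos y,\qquad z_i=(1,0),\qquad z_j=(0,\xi_j)\quad(j\ne i).$$

This utility is 1-Lipschitz. Let $\xi$ be $\sqrt{\nu/m}$ times a standard Gaussian vector on the hyperplane $\sum_j\xi_j=0$. We compare $\nu=1$ with $\nu=1+\eta$, where $\eta=K^{-1/2}$.

The target is $\phi_i=\Phi(\xi)\sin1$, where $\Phi(\xi)=I_{N\setminus i}(\cos\xi(\cdot))$. Its mean is determined by

$$\mathbb E_\nu\Phi=\frac1{m+1}\sum_{s=0}^m\exp\Big(-\frac\nu2\cdot\frac sm\Big(1-\frac sm\Big)\Big).$$

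On $[1,2]$, the derivative in $\nu$ is at most $-c_0$ for an absolute $c_0>0$. The two means therefore differ by at least $c_0\eta$.

By (3), $\Phi$ is 1-Lipschitz on the hyperplane. The Gaussian Poincaré inequality gives $\operatorname{Var}\Phi\le2/m$. Hence

$$\Pr\big(|\Phi-\mathbb E_\nu\Phi|>c_0\eta/4\big)\le\frac{32}{c_0^2T},\qquad\Pr\big(\max_j|\xi_j|>1\big)\le2me^{-m/4}.$$

For $m\ge T\ge T_0$, these probabilities total less than $0.05$.

By (5), the client makes at most $K$ independent linear measurements of $\xi$. Orthonormalize them within the hyperplane as they are chosen. By rotational invariance, the answers are independent $\mathcal N(0,\nu/m)$ variables, even under adaptive choices. The Kullback–Leibler divergence between the two observation laws is thus at most

$$\tfrac K2\big(\eta-\log(1+\eta)\big)\le\tfrac14.$$

By Pinsker's inequality, every test between the two values of $\nu$ errs with probability at least $0.32$ under one of them.

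Apply this to the test that selects the mean closer to $\widehat\phi_i/\sin1$. With probability at least $1/4$, the round is $(1,1)$-bounded and $|\widehat\phi_i-\phi_i|\ge c_0\eta\sin(1)/4$. Some bounded round therefore has root mean squared error at least a constant times $\eta$, and $\eta\ge\sqrt{T/n}$. $\square$

## D EXACT IDENTIFICATION AND ERROR ORDER

### D.1 RECOVERY BY PADDING

*Proof of Theorem 7.* Divide $N$ into $p=8r(r+1)T$ parts, each of size at most $2n/p$. A *block* is a union of $r$ parts. Every coalition of size at most $r$ lies in a block, and every block has at most $n/(4(r+1)T)$ members.

For a block $B$, choose pairwise disjoint sets $A_{jl}\subseteq N\setminus B$ of size $T$, indexed by $j\in B$ and $1\le l\le2r+1$. The block and these sets use at most $n/2$ clients.

For each nonempty $J\subseteq\{1,\dots,2r+1\}$, form a partition with the groups $\{j\}\cup\bigcup_{l\in J}A_{jl}$ for $j\in B$, and one group containing everyone else. Every group has at least $T+1$ members. There are at most $2^{2r+1}p^r\le n$ partitions in all. Assign each to a different client, whose view is then $T$-anonymous.

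For $S\subseteq B$, put $S_J=S\cup\bigcup_{j\in S,\,l\in J}A_{jl}$. Every set function $u$ of degree at most $2r$ satisfies

$$\sum_{J\subseteq\{1,\dots,2r+1\}}(-1)^{|J|}u(S_J)=0.$$

Indeed, each monomial avoids all the sets $A_{jl}$ for some $l$, so its terms cancel in pairs.

For nonempty $J$, both $S_J$ and its complement are unions of groups in one assigned partition. Applying the identity to $v$ and to $S\mapsto v(N\setminus S)$ recovers the worth of every coalition of size at most $r$ or at least $n-r$.

These worths determine Shapley, as Hu & Wang (2023) showed. To see this directly, note that $\mathbb E_s\Delta_iv$ is a polynomial in $s$ of degree at most $2r-1$. It is now known at the $2r$ points $0,\dots,r-1$ and $n-r,\dots,n-1$. Interpolation gives its average over $s$.

The resulting rule is a fixed linear combination of worths. It is exact on the game induced by the Taylor polynomial of $F$ of degree $2r$. The Taylor remainder is $O(\varepsilon^{2r+1})$ on each coalition, which proves the error bound. $\square$

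### D.2 POLYNOMIALS HIDDEN FROM ALL VIEWS

Let $\mathcal H$ be the space of multilinear homogeneous polynomials $\chi$ of degree $r$ on $\mathbb R^n$ with $\sum_j\partial_j\chi=0$. These are the harmonic polynomials of Filmus (2016). They are invariant under translation along $\mathbf 1$, and counting equations gives $\dim\mathcal H\ge\binom nr-\binom n{r-1}$. We identify a polynomial with the game it induces on indicator vectors.

**Lemma 13.** *If (7) holds, then for any $T$-anonymous views $W_1,\dots,W_n$, some nonzero $\chi\in\mathcal H$ vanishes on all of them. Moreover, every nonzero $\chi\in\mathcal H$ satisfies*

$$\sum_j\phi_j(\chi\,\partial_j\chi)=r\sum_{s=1}^{n-1}\frac n{s(n-s)}\,\mathbb E_s\,\chi(\mathbf 1_S)^2>0.$$

*Proof.* By (5), $W_i=\operatorname{span}(\mathbf 1,e_i)\oplus W'$ with $\dim W'\le K-1$. Translation invariance and multilinearity give

$$\chi(\alpha\mathbf 1+\beta e_i+x)=\chi(x)+\beta\,\partial_i\chi(x).$$

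Thus $\chi$ vanishes on $W_i$ once one form of degree $r$ and one of degree $r-1$ vanish on $W'$. The bracket in (7) bounds the number of their coefficients. All $n$ views together impose fewer than $\dim\mathcal H$ linear conditions, which proves the first claim.

For the second, note that $\chi(\mathbf 1)=\chi(0)=0$. Euler's identity and $\sum_j\partial_j\chi=0$ give

$$\sum_j\Big(x_j-\frac sn\Big)\partial_j\chi(x)=r\chi(x).$$

Summing (1) over $j$ yields the formula. It is positive because a nonzero multilinear polynomial is nonzero at some indicator vector. $\square$

*Proof of Theorem 8.* We build one utility that realizes all the hidden polynomials. Put $k=2r-1$. Let $\mathcal V$ be the space of homogeneous polynomials of degree $k$ that are invariant under translation along $\mathbf 1$. It contains $\chi\,\partial_j\chi$ for every $\chi\in\mathcal H$.

Fix a basis $h_1,\dots,h_D$ of $\mathcal V$, declare it orthonormal, and write $h_\gamma=\sum_l\gamma_lh_l$. Set $\theta=0$ and

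$$F(u,y_1,\dots,y_D)=u+Bu^k+\sum_lh_l(y_l),\qquad z_j(\gamma)=\Big(1,\ \big(\gamma_l^{1/k}(e_j-\mathbf 1/n)\big)_{l\le D}\Big).$$

The real roots exist because $k$ is odd. Every profile has aggregate $(n,0,\dots,0)$. At scale $\varepsilon$,

$$g(x)=\varepsilon\sum_jx_j+\varepsilon^k\Big[B\Big(\sum_jx_j\Big)^k+h_\gamma(x)\Big].$$

Choose $R$ so that a standard Gaussian $\gamma\in\mathbb R^D$ has $\|\gamma\|\le R$ with probability at least $0.9$. Our family consists of the profiles with $\|\gamma\|\le R$. On indicator vectors, $(\sum_jx_j)^k$ has coefficient at least one on each multilinear monomial of degree $1,\dots,k$. A sufficiently large $B$ therefore makes all games in the family positive, at every scale.

By Lemma 13 and compactness of the unit sphere of $\mathcal H$,

$$\sigma_0=\min_{0\ne\chi\in\mathcal H}\frac{\sum_j\phi_j(\chi\,\partial_j\chi)}{\sum_j\|\chi\,\partial_j\chi\|}>0.$$

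Fix $\varepsilon$, a policy, and its random seed, and let $\gamma$ be standard Gaussian. Each answer reveals one linear functional of $\gamma$. Let $\mathcal K\subseteq\mathcal V$ be the common kernel of the revealed functionals. Given the answers, the component of $h_\gamma$ orthogonal to $\mathcal K$ is known, and its component in $\mathcal K$ is standard Gaussian. This follows by induction on the requests, since each request is determined by the earlier answers.

Apply Lemma 13 to the final views. It gives a nonzero $\chi$ such that $\chi\,\partial_j\chi\in\mathcal K$ for every $j$. Some $\phi_j$ therefore has norm at least $\sigma_0$ as a functional on $\mathcal K$. Given the answers, that client's true score is Gaussian with standard deviation at least $\sigma_0\varepsilon^k$. Any estimate misses it by at least $\sigma_0\varepsilon^k/2$ with probability above $0.6$.

Average over the seed and discard the event $\|\gamma\|>R$. Some profile in the family then has this error with probability at least $1/2$. Take $c=\sigma_0/2$. $\square$
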